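# Belief Merging by Two Level Credibility-limited Revisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ agents whose language has a fixed finite number $k\ge 3$ of possible worlds. Uniformly random pairs meet. One agent asserts a sentence that she believes, and the other revises by it, respecting consistency, inclusion and vacuity. Such a society *implements* a merging operator if, from arbitrary initial epistemic states, it agrees on the merging of the initial beliefs with probability tending to one. This is required only for profiles whose merging survives changes to a small fixed fraction of the agents. We prove that exactly one majority merging operator can be implemented: the one that selects the worlds compatible with the beliefs of the most agents. A system of spheres-based two level credibility-limited revision implements it with $O(k\log n)$ meetings per agent. Societies that only accept or reject their inputs cannot implement it if they are deterministic, and cannot do so with $o(\sqrt n)$ meetings per agent if they are randomized.

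## 1 Introduction

*Belief revision* and *belief merging* are two theories of how conflicting information is reconciled. In the AGM model of revision [1], a single agent receives a sentence and adjusts her beliefs so as to accept it. In merging [17], an operator receives the beliefs of all the members of a group and returns the beliefs of the group.

When a sentence comes from a peer, there is little reason to give it priority. *Credibility-limited revision* [15] therefore allows an agent to reject an input. *Two level credibility-limited revision* (two level CL revision) [5, 11] adds a third response, doubt: the agent gives up the negation of the input without accepting the input. Garapa, Fermé and Reis [12] gave these operators a semantics in terms of systems of spheres and axiomatized the resulting class. Their theorem describes how a doubting agent behaves. It leads one to ask what can be achieved with doubt that cannot be achieved without it.

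We answer this question by way of another. A merging operator presupposes someone who collects everybody's beliefs. Can a group arrive at the same result if its members only talk in pairs and revise? We study this for a finite language with at least three worlds, uniformly random meetings, and profiles that are not close to a tie. Agents may differ, remember, and use any policy of iterated revision that respects consistency, inclusion and vacuity. The group must obtain the right result whatever epistemic states underlie its initial beliefs. In this setting we prove the following.

- Merging can be obtained from revision. A society of two level CL revisers agrees, in logarithmic time, on the world compatible with the beliefs of the most agents (Theorem 1).
- No other majority merging operator can be obtained, however much time is allowed (Theorem 2). This excludes, for example, merging by sums of Hamming distances.
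- Acceptance and rejection are not enough. With only these responses, a deterministic society obtains no majority merging operator, and a randomized society of $n$ agents obtains none in time $o(\sqrt n)$ (Theorem 3).

Section 2 recalls the necessary background. Section 3 defines societies of revising agents. Section 4 presents the construction and the representation theorems. Section 5 discusses related works and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Background

### 2.1 Formal Preliminaries

We work with a propositional language and a consequence operation $Cn$ as in [12], and write $\mathbf K+\alpha$ for $Cn(\mathbf K\cup\{\alpha\})$. The set $W$ of possible worlds is assumed to be finite, and $k=|W|$. Integrity constraints shared by all agents may be built into $Cn$, so $k$ need not be a power of two. The worlds that satisfy $\alpha$ form the set $\|\alpha\|$.

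We identify a consistent belief set $\mathbf K$ with its set of worlds $K=\|\mathbf K\|$. Thus the consistent belief sets form the family $\mathcal K$ of non-empty subsets of $W$. A belief set is *complete* if it has one world, and *blank* if it is $W$, that is, if only tautologies are believed. We write $1_K$ for the indicator function of $K$. Logarithms are natural.

### 2.2 Revision Postulates

We use four postulates for the result $\mathbf K\circ\alpha$ of revising $\mathbf K$ by $\alpha$ [1, 11, 15].

**(Inclusion)** $\mathbf K\circ\alpha\subseteq\mathbf K+\alpha$.

**(Vacuity)** If $\neg\alpha\notin\mathbf K$, then $\mathbf K+\alpha\subseteq\mathbf K\circ\alpha$.

**(Relative Success)** $\alpha\in\mathbf K\circ\alpha$ or $\mathbf K\circ\alpha=\mathbf K$.

**(N-Recovery)** $\mathbf K\subseteq(\mathbf K\circ\alpha)+\neg\alpha$.

AGM revisions and sphere-based credibility-limited revisions satisfy all four.

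### 2.3 System of Spheres-based Two Level CL Revisions

The following construction refines Grove's systems of spheres [14]. We state it for finite $W$.

**Definition 1 ([12]).** A *two level system of spheres* centred on $K$ is a pair $(\mathbb S_i,\mathbb S)$, where $\mathbb S$ is a chain of subsets of $W$ with least element $K$ and $\mathbb S_i$ is a non-empty initial segment of $\mathbb S$. Let $S_\alpha$ be the least member of $\mathbb S$ that meets $\|\alpha\|$, if there is one. The induced operator $\odot$ is given by

$$
\|\mathbf K\odot\alpha\|=\begin{cases}S_\alpha\cap\|\alpha\|&\text{if }S_\alpha\in\mathbb S_i,\\ K\cup(S_\alpha\cap\|\alpha\|)&\text{if }S_\alpha\in\mathbb S\setminus\mathbb S_i,\\ K&\text{if }S_\alpha\text{ does not exist.}\end{cases}
$$

These operators preserve consistency and satisfy inclusion, vacuity and N-recovery [12]. The second clause, which is the second level of credibility, violates relative success.

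### 2.4 Majority Merging Operators

A *profile* $E$ is a non-empty finite multiset of consistent belief sets, regarded as a vector in $\mathbb N^{\mathcal K}$. Thus $E+mE'$ consists of $E$ and $m$ copies of $E'$. A belief set is also regarded as a profile with one member.

**Definition 2 (after [17]).** A *majority merging operator* is a map $\Delta$ from profiles to $\mathcal K$ that satisfies:

**(Conjunction)** If $\bigcap E\ne\emptyset$, then $\Delta(E)=\bigcap E$.

**(Reinforcement)** If $\Delta(E)\cap\Delta(E')\neq\emptyset$, then $\Delta(E+E')=\Delta(E)\cap\Delta(E')$.

**(Majority)** For all $E,E'$ there is an $m$ such that $\Delta(E+mE')\subseteq\Delta(E')$.

These are the postulates (IC2), (IC5) with (IC6), and (Maj) of [17], for a fixed integrity constraint. We do not need their fairness postulate. For every distance $d$ on $W$, selecting the worlds $w$ that minimize $\sum_{K\in E}\min_{v\in K}d(w,v)$ gives a majority merging operator.

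The *support* of a world is the number of members of $E$ that contain it. The *drastic* majority merging operator $\Delta^{\rm dr}$ selects the worlds of maximal support. It arises from the distance with values $0$ and $1$, and it corresponds to approval voting.

## 3 Societies of Revising Agents

As in [9], we distinguish the epistemic state of an agent from her belief set. A state may record a system of spheres, levels of credibility, a personal revision policy, or the agent's whole history.

**Definition 3.** A *society* consists of the following.

(a) A finite or countable set of *states*. Each state $\Psi$ has a belief set $[\Psi]\in\mathcal K$, and every member of $\mathcal K$ is the belief set of some state.

(b) For each state $\Psi$ of a *listener* and each state $\Phi$ of a *speaker*, a probability distribution on pairs $(\alpha,\Psi')$. The message $\alpha$ is believed in $\Phi$, and $\Psi'$ is the listener's new state. The change from $[\Psi]$ to $[\Psi']$ on input $\alpha$ satisfies inclusion and vacuity.

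A society is *deterministic* if all these distributions are point masses. It satisfies a further postulate if all the changes in (b) do.

A society is run with $n$ agents as follows. At each *step*, a listener and a speaker are chosen independently and uniformly. If they differ, the listener changes state according to (b). A *round* consists of $n$ steps, so each agent listens once per round on average. There is *consensus on* $K$ when all agents have belief set $K$.

**Observation 1.** *Let a listener with belief set $K$ meet a speaker with belief set $A$. If $K\cap A\neq\emptyset$, then her new belief set $K'$ satisfies $K\cap A\subseteq K'\subseteq K$.*

Indeed, $A\subseteq\|\alpha\|$, so inclusion and vacuity give $K'=K\cap\|\alpha\|$. In particular, consensus is permanent.

Since meetings are random, we ask for the right result only when the profile is not close to a tie.

**Definition 4.** A profile $E$ with $n$ members is *$\varepsilon$-robust* for $\Delta$ if replacing at most $\varepsilon n$ of its members never changes $\Delta(E)$.

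A society *implements* $\Delta$ if, for each $\varepsilon>0$, the probability of reaching consensus on $\Delta(E)$ tends to $1$ as $n\to\infty$, uniformly over all initial states of $n$ agents whose belief profile $E$ is $\varepsilon$-robust. It implements $\Delta$ *in $t(n)$ rounds* if this holds for consensus within $t(n)$ rounds.

Every state is allowed as an initial state. This matters for Theorems 2 and 3. It expresses that agents enter a discussion with whatever epistemic states they happen to have, and that the merging depends only on what they believe.

## 4 Merging by Two Level Credibility-limited Revisions

Our construction uses the coarsest system of spheres that has a second level.

**Definition 5.** In the *doubting society*, the states are the consistent belief sets. An agent with belief set $K$ revises by the operator induced by $(\mathbb S_i,\mathbb S)=(\{K\},\{K,W\})$. If $\kappa$ axiomatizes the listener's beliefs and $\sigma$ the speaker's, the message is $\kappa\to\sigma$.

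The message is the speaker's objection to the listener. It denies exactly those of the listener's worlds that the speaker rules out. Definition 1 gives at once:

**Observation 2.** *In the doubting society, a listener with belief set $K$ who meets a speaker with belief set $A$ moves to $K\cap A$ if this set is non-empty, and to $W$ otherwise.*

To see why this should produce a merging, let $p_w$ be the fraction of agents who regard $w$ as possible, and let $r$ be the fraction of pairs in conflict. The expected change of $p_w$ in one step is $(p_w^2-p_w+r)/n$. Doubt contributes the same amount $r$ to every world, so the expected motion preserves the order of the supports. The next theorem shows that the society also comes to agree.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $k,n\ge2$ and $n\ge Ck^3\log n$. Start the doubting society from any profile $E$ with $n$ members. Call a world a contender if its support in $E$ is less than $300k\sqrt{n\log n}$ below the maximal support. With probability at least $1-1/n$:*

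*(a) Within $Ck^5\log n$ rounds there is consensus on a set of contenders.*

*(b) If each member of $E$ contains either all the contenders or none, then within $Ck\log n$ rounds there is consensus on $\Delta^{\rm dr}(E)$. This applies in particular when there is only one contender.*

For example, take a language with two atoms. Suppose that 40% of a large society believe only $p$, 35% only $q$, and 25% only $\neg(p\wedge q)$. With high probability everybody comes to believe $p\wedge q$, which nobody believed at the start.

Theorem 1 also yields a jury theorem. Let the initial belief sets be drawn independently from a fixed distribution, under which the true world is more likely than any other to be regarded as possible. By the law of large numbers and part (b), all agents learn the complete truth in $O(k\log n)$ rounds with probability tending to $1$. Jury theorems for centralized merging were studied in [10].

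### 4.1 Representation theorems

One might expect richer epistemic states to yield other merging operators, for instance Hamming spheres to yield merging by Hamming distance. Our main theorem shows that they do not.

**Theorem 2.** *Let $k\geq3$ and let $\Delta$ be a majority merging operator. The following are equivalent:*

1. *Some society implements $\Delta$.*
2. *The doubting society implements $\Delta$ in $O(k\log n)$ rounds.*
3. *$\Delta=\Delta^{\rm dr}$.*

The proof also constrains the way in which the agents revise.

**Theorem 3.** *Let $k\ge3$ and consider a society that implements a majority merging operator.*

*(a) Let $w,v,z$ be distinct worlds, and let two agents have belief sets $\{w\}$ and $\{v\}$. For at least one of them, listening to the other leads with positive probability to a belief set that has $z$ among its worlds.*

*(b) If the society satisfies relative success, then it is not deterministic, and it does not implement the operator in $o(\sqrt n)$ rounds.*

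*(c) Suppose that the society is deterministic and answers every conflict with doubt, in the sense that $K\cap A=\emptyset$ implies $K\subseteq K'$ and $K'\cap A\ne\emptyset$. Then every listener who is not blank changes her beliefs exactly as in Observation 2.*

Part (b) shows what the second level of credibility achieves. Part (a) sets a limit to minimal change: a conflict between two complete theories must be able to reopen possibilities that both parties rejected.

**Observation 3.** *Let $k\ge3$. A society implements no majority merging operator in either of the following cases.*

*(a) Speakers always assert all their beliefs, and N-recovery holds.*

*(b) $W$ consists of all valuations of at least three atoms, and agents with belief set $\{w\}$ revise as in Definition 1, their spheres being all Hamming balls around $w$ up to some radius.*

In case (a), N-recovery gives $K'\subseteq K\cup A$. In case (b), take $w$ and $v$ adjacent and $z$ at distance at least two from both. Each message has a model within distance one of the listener's world, so $z$ is never admitted. Both cases contradict Theorem 3(a).

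## 5 Related Works

The following works are the closest to ours.

- In [5, 11, 12], two level CL revision is defined and characterized for one agent and one input. We use the construction of [12] unchanged.
- In [6, 16], merging is obtained by weakening the beliefs of selected agents until the group is consistent. The selection and the stopping test consult the whole profile.
- In [21], agents in a network repeatedly apply merging operators to their neighbours' beliefs. In [22], they exchange beliefs using iterated change operators, and eventual consensus is studied. In [23], non-prioritized iterated change is built from merging. Theorem 2 goes in the opposite direction and determines which majority merging operators can be built from revision.
- In [3], a three-state protocol for approximate majority is analysed. Its version with $k$ opinions is the *undecided-state dynamics*, which is the doubting society restricted to complete and blank belief sets. For that case, [2] proves consensus in $O(k\log n)$ rounds when $k=O(\sqrt n/\log^2n)$, and [7] proves a bound of $\min\{k,\sqrt n\}$ rounds, up to logarithmic factors, for all $k\le n$. Those results depend on $k$ more sharply than Theorem 1, whose new content is the treatment of arbitrary overlapping beliefs. Following ratios of supports is a standard device in that literature [4].
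- In [24], Yager proposed combining evidence by assigning conflicting mass to the whole set of possibilities. Observation 2 is his rule for evidence concentrated on single sets. Populations using such rules are simulated in [8]. In [18], agents intersect compatible sets and unite incompatible ones. That rule is the operator of Definition 5 applied to the speaker's entire belief set, so in our model it falls under Observation 3(a).
- In [13, 19, 25], reinforcement is turned into linear scores by separating convex sets. Lemma 1 below adapts this classical argument. The algebra following Lemma 2 is an elementary instance of the known description of vector fields tangent to the braid arrangement [20].

## 6 Conclusion

For a finite language with at least three worlds, exactly one majority merging operator can be reached by random pairwise revision in the sense of Definition 4. Two level CL revision reaches it in logarithmic time, and no society confined to acceptance and rejection does. This gives the second level of credibility a justification in terms of what a group can compute.

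The results concern uniformly random meetings, and they do not cover merging operators that fail the majority postulate. The time bounds are polynomial in the number of worlds, which may be exponential in the number of atoms. We have not decided whether a randomized society satisfying relative success can implement $\Delta^{\rm dr}$ slowly.

## 7 Appendix

### Proof of Theorem 1

For a function $f$ of the agents' states, let $\partial f$ be its increment in the next step. Put $\mathcal Df=n\,\mathbb E[\partial f]$ and $\mathcal Vf=n\,\mathbb E[(\partial f)^2]$, conditionally on the present. The *rate* of an event is $n$ times its probability in the next step. "With high probability" means with probability $1-O(n^{-10})$. Implicit constants are absolute, and $C$ is chosen last.

We use two standard facts about a function $f\ge0$ with initial value $f_0$ and a stopping time $\tau$.

**(T1)** If $\mathcal Df\le0$ before $\tau$, then $f$ reaches $y$ by time $\tau$ with probability at most $f_0/y$.

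**(T2)** Suppose that $f_0\le n^{O(1)}$, and that $\mathcal Df\le-\lambda f$ and $f\ge n^{-O(1)}$ before $\tau$. Then $\tau$ is $O(\lambda^{-1}\log n)$ rounds with high probability.

The first is the maximal inequality for supermartingales. The second follows from $\mathbb E[f_j;\tau>j]\le(1-\lambda/n)^jf_0$, where $j$ counts steps.

Let $U$ be the number of blank agents and $M=n-U$. If $M=0$ there is nothing to prove. For non-empty $S\subseteq W$, let $N_S$ be the number of non-blank agents whose belief set includes $S$, and write $N_w=N_{\{w\}}$. The support of $w$ is $N_w+U$.

By Observation 2, $N_S$ increases by one at rate $UN_S/n$ and decreases by one at rate $N_S(M-N_S)/n$. So it changes at rate at most $N_S$, and

$$\mathcal DN_S=N_S(N_S+U-M)/n.\tag{1}$$

Two of these counts never move in opposite directions in the same step. Call $w$ *extinct* if $N_w=0$. Extinction is permanent. Put $g=300k\sqrt{n\log n}$ and $\eta=g/(2n)$. For large $C$ we have $\eta\le1/2$.

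**Step 1: many agents hold opinions.** Let $\tau_1$ be the first time at which $M\ge n/3$. Whenever $M<n/3$, it increases at rate $UM/n\ge2M/3$ and decreases at rate at most $M(M-1)/n\le(M-1)/3$. Hence $\mathcal D(1/M)\le-1/(9M)$. By (T2), $\tau_1$ is $O(\log n)$ rounds with high probability.

Below $n/3$, the function $2^{-M}$ is a supermartingale. So an excursion below $n/3$ falls below $n/4$ with probability $2^{-\Omega(n)}$. With high probability, then, $M\ge n/4$ throughout the $n^3$ rounds following $\tau_1$. This period covers the rest of the proof, and in Steps 2 and 3 we stop the process if $M<n/4$. Each non-blank agent has at least one world, so before this stop

$$N_*:=\max_wN_w\ge n/(4k).$$

Let $w$ have maximal initial support, let $v$ not be a contender, and put $d=N_w-N_v$. Initially $d\ge g$. Before $\tau_1$, as long as $d\ge g/2$, equation (1) gives

$$\mathcal Dd=d(N_w+N_v+U-M)/n\ge g/6 .$$

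Let $\theta=g/(6n)$. Since $|\partial d|\le1$, we get $\mathcal De^{-\theta d}\le e^{-\theta d}(-\theta g/6+\theta^2n)=0$. By (T1), $d$ falls to $g/2$ by time $\tau_1$ with probability at most $e^{-g^2/(12n)}$. Thus, with high probability, $N_v\le(1-\eta)N_*$ at time $\tau_1$.

**Step 2: a trailing world becomes extinct.** Put $\rho=N_v/N_*$, and suppose that $\rho\le1-\eta$ at a stopping time not earlier than $\tau_1$. We show that, with high probability, $v$ becomes extinct within $O(k\log n)$ further rounds.

Let $w$ currently attain the maximum, and write $N=N_w$. After one step the new maximum is at least the new value of $N_w$. Hence

$$\partial\rho\le\xi:=\frac{\zeta}{N+\partial N_w},\qquad\text{where }\zeta=\partial N_v-\rho\,\partial N_w .$$

We have $|\zeta|\le1$ and $n\mathbb E|\zeta|\le2\rho N$. By (1), $n\mathbb E\zeta=-\rho(1-\rho)N^2/n$. It follows that

$$|\xi|\le\frac2N,\qquad n\mathbb E\xi\le-\rho(1-\rho)\frac Nn+\frac{4\rho}N,\qquad n\mathbb E\xi^2\le\frac{8\rho}N .$$

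Let $H=\eta n/(512k^2)$, so that $H\eta\ge40\log n$. Suppose that $\rho\le1-\eta/2$. Let $\varphi$ be increasing, with $\varphi''\le H\varphi'(\rho)$ within distance $2/N$ of $\rho$. Taylor's formula gives

$$\mathcal D\varphi(\rho)\le\varphi'(\rho)\rho\Big(-(1-\rho)\frac Nn+\frac{4+4H}N\Big)\le-\frac{\varphi'(\rho)\rho(1-\rho)}{8k}.\tag{2}$$

The last inequality uses $4+4H\le8H\le(1-\rho)N^2/(2n)$.

First take $\varphi(\rho)=e^{H\rho/2}$, which is allowed because $e^{H/N}\le2$. By (2) and (T1), $\rho$ reaches $1-\eta/2$ with probability at most $e^{-H\eta/4}\le n^{-10}$.

Next take $\varphi(\rho)=\rho/(1-\rho)$. This is allowed because $2/N\le\eta/4$, so that $\varphi''\le(32/\eta)\varphi'(\rho)\le H\varphi'(\rho)$ on the required interval. Now (2) reads $\mathcal D\varphi\le-\varphi/(8k)$. Since $\varphi\ge1/n$ until $v$ is extinct, (T2) proves the claim.

**Step 3: ties are resolved.** Fix $w\ne v$. Let $X$ count the agents who have $w$ but not $v$ among their worlds, let $Y$ count those who have $v$ but not $w$, and let $Z=N_{\{w,v\}}$. In this step write $N=N_w+N_v=X+Y+2Z$.

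The count $X$ increases at rate $X(U+Z)/n$ and decreases at rate $X(n-X-U-Z)/n$. So it changes at rate $X(n-X)/n$. The same holds for $Y$, and the two never change together. In particular, $X=Y=0$ is permanent.

Consider the period from $\tau_1$ until $X=Y=0$ or $\min(N_w,N_v)\le N_*/2$. We show that it lasts $O(k^5\log n)$ rounds with high probability.

During this period $n/(4k)\le N\le2n$, and $N_w,N_v\in[N/3,2N/3]$. Also $X\le2N_v\le2(n-X)$, so $X\le2n/3$, and likewise $Y\le 2n/3$. Hence $X-Y$ changes at a rate between $(X+Y)/3$ and $X+Y$. Define

$$\delta=n(X-Y)/N,\qquad s=n(X+Y)/N\in[1/2,n].$$

For $P=X\pm Y$, the increment of $nP/N$ is $n\zeta/(N+\partial N)$, where now $\zeta=\partial P-(P/N)\partial N$. Here $|\zeta|\le3$ and $n\mathbb E|\zeta|\le2(X+Y)$. Therefore

$$|\partial\delta|,|\partial s|=O(k),\qquad\mathcal V\delta,\mathcal Vs=O(ks),$$

$$\mathcal D(nP/N)=\frac nN\Big(\mathcal DP-\frac PN\mathcal DN\Big)+O(ks/n).$$

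By (1), the expression in large parentheses equals $2PN_wN_v/(Nn)$ when $P=X-Y$. When $P=X+Y=N-2Z$, it equals $\frac{2Z}n\big(\frac{N_w^2+N_v^2}N-Z\big)$, which is non-negative. Thus

$$\mathcal D\delta=\beta\delta+O(ks/n)\ \text{ with }\beta\ge\frac1{9k},\qquad\mathcal Ds\ge-O(ks/n).$$

When $X-Y$ changes, exactly one of $N_w,N_v$ changes. Then $|\zeta|\ge2/3$ for $P=X-Y$, and so $|\partial\delta|\ge n/(3N)$. This gives $\mathcal V\delta\ge s/54$.

Let $B$ be a large absolute constant, and put

$$F=\delta^2+Bk^2s+B^3k^5,\qquad J=\frac{\delta^2}{9k}+\frac s{60}.$$

We have $\mathcal DF=2\delta\,\mathcal D\delta+\mathcal V\delta+Bk^2\mathcal Ds$. The error $O(|\delta|ks/n)$ in the first term is at most $\delta^2/(9k)+O(k^3s/n)$, because $s\le n$. Since $n\ge Ck^3\log n$, it follows that $\mathcal DF\ge J$ when $C$ is large in terms of $B$. Moreover, for large $B$,

$$|\partial F|=O(k|\delta|+Bk^3)\le F/2,\qquad\mathcal VF=O(\delta^2ks+B^2k^5s)=O(FJ/B).$$

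For $|h|\le F/2$ we have $1/(F+h)\le1/F-h/F^2+2h^2/F^3$. Hence $\mathcal D(1/F)\le-J/(2F^2)$ for large $B$. Finally, $s\ge1/2$ gives $J/F=\Omega(k^{-5})$. Applying (T2) to $1/F$ proves the claim.

**Step 4: conclusion.** Apply Step 3 to every pair of worlds. Apply Step 2 to every world $v$, at the first time from $\tau_1$ on at which $N_v\le(1-\eta)N_*$. There are $O(k^2)$ exceptional events, each of probability $O(n^{-10})$.

Outside these events, every world that is not a contender is extinct after $O(k\log n)$ rounds. After $O(k^5\log n)$ rounds, no agent's belief set separates two surviving worlds. Under the hypothesis of (b), no belief set ever separates two contenders, so this already holds after $O(k\log n)$ rounds.

At that point every non-blank agent has the set of surviving worlds as her belief set. In case (b) this is the set of all contenders, which is $\Delta^{\rm dr}(E)$. No further conflicts occur, so $\mathcal DU=-UM/n\le-U/4$. By (T2), consensus follows within $O(\log n)$ rounds with high probability. ∎

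### Proof of Theorem 2

**(2) to (1):** Immediate.

**(3) to (2):** Let $E$ be $\varepsilon$-robust for $\Delta^{\rm dr}$, where we may assume $\varepsilon\le1/2$. Take $w\in\Delta^{\rm dr}(E)$ and $v\ne w$. At most half of the agents have $v$ but not $w$ among their worlds. Give $\lfloor\varepsilon n\rfloor$ of the other agents the belief set $\{v\}$. This lowers the lead of $w$ over $v$ by at least $\lfloor\varepsilon n\rfloor$, so by robustness the lead was at least that large. For large $n$, therefore, $w$ is the only contender, and Theorem 1(b) applies.

**(1) to (3):** We first show that the regions where different worlds win are separated by hyperplanes. We then show that the expected motion of the society must be tangent to these hyperplanes. That motion is quadratic, and this will determine the hyperplanes.

**Lemma 1.** *Let $\Delta$ be a majority merging operator. For distinct worlds $w,v$ there are linear forms $\ell_{wv}=-\ell_{vw}$ on $\mathbb R^{\mathcal K}$ such that:*

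*(i) If $w\in\Delta(E)$, then $\ell_{wv}(E)\ge0$. If $\Delta(E)=\{w\}$, then $\ell_{wv}(E)>0$.*

*(ii) Let $w\in K$. Then $\ell_{wv}(K)=0$ if $v\in K$, and $\ell_{wv}(K)>0$ if $v\notin K$.*

*(iii) For distinct $w,v,z$, some combination of $\ell_{wv},\ell_{vz},\ell_{zw}$ with positive coefficients is zero.*

*Proof.* Let $\mathcal P$ consist of the profiles whose merging contains $w$ but not $v$, and $\mathcal R$ of those whose merging contains $v$. These sets are non-empty and disjoint, and reinforcement makes each closed under addition. The convex hull of $\mathcal P-\mathcal R$ does not contain $0$. Otherwise some rational convex combination would be $0$, and clearing denominators would give a profile in both sets.

So there is a non-zero linear form $\ell$ that is non-negative on $\mathcal P-\mathcal R$. Taking large multiples shows that $\ell\ge0$ on $\mathcal P$ and $\ell\le0$ on $\mathcal R$. If $w\in\Delta(E)$, then $mE+\{w\}\in\mathcal P$ for every $m$, so $\ell(E)\ge0$. Put $\ell_{wv}=\ell$ and $\ell_{vw}=-\ell$.

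Suppose that $\ell(\{w\})=0$. For every $K$, majority gives $\Delta(K+m\{w\})=\{w\}$ for some $m$, so $\ell(K)\ge0$. In particular $\ell(\{v\})=0$. The same argument with $v$ then gives $\ell(K)\le0$ for every $K$, contradicting $\ell\ne0$. Hence $\ell(\{w\})>0$, and symmetrically $\ell(\{v\})<0$.

If $\Delta(E)=\{w\}$, then $\Delta(\{v\}+mE)=\{w\}$ for some $m$, and so $\ell(E)>0$. This proves (i). The first case of (ii) follows from $\Delta(K)=K$. The second follows from the first and $\Delta(K+\{w,v\})=\{w\}$.

For (iii), let $L=(\ell_{wv},\ell_{vz},\ell_{zw})$. No vector $x\ge0$ makes all coordinates of $L(x)$ positive, or all negative. By density and scaling it suffices to check this for profiles. Adding many copies of $\{w,v,z\}$ to a profile leaves $L$ unchanged and puts one of $w,v,z$ in the merging. By (i), some coordinate is then non-negative and some coordinate is non-positive.

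On $\{w,v\}$, $\{v,z\}$ and $\{z,w\}$, the first two coordinates of $L$ have signs $(0,+)$, $(-,0)$ and $(+,-)$. Their non-negative combinations fill $\mathbb R^2$. Consequently, if $x\ge0$ and $L(x)=(0,0,t)$, then $t=0$, since otherwise a small non-negative addition would give all three coordinates the sign of $t$.

Now let $x,x'\ge0$ give the same first two coordinates. Adding to each the same non-negative vector that cancels these coordinates shows that the third coordinates also agree. So the third coordinate is a function of the first two. This function is additive and positively homogeneous on $\mathbb R^2$, hence linear. Evaluating at $\{w,v\}$ and $\{v,z\}$ shows that both its coefficients are negative. ∎

Part (i) gives a criterion that we use repeatedly. For each $\eta>0$ there is an $\varepsilon>0$ with the following property. If $E$ has $n$ members and $\ell_{wv}(E)\ge\eta n$ for all $v\ne w$, then $E$ is $\varepsilon$-robust and $\Delta(E)=\{w\}$.

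Fix a society that implements $\Delta$. For $w\neq v$, consider a start in which half of the agents have belief set $\{w\}$ and half have $\{w,v\}$. By the criterion, consensus on $\{w\}$ must be reachable. Observation 1 therefore implies:

**(∗)** There are states $\Psi,\Phi$ with $[\Psi]=\{w,v\}$ and $[\Phi]=\{w\}$ such that $\Psi$, listening to $\Phi$, moves to belief set $\{w\}$ with positive probability.

Let $\Sigma$ be any finite set of states that contains such a pair for every $w\ne v$, and a state for every $K\in\mathcal K$. Write $\ell_{wv}(\Psi)$ for $\ell_{wv}([\Psi])$, and extend this linearly to $\mathbb R^\Sigma$. Let $e_{wv}(\Psi,\Phi)$ be the expected change in the listener's value of $\ell_{wv}$ when $\Psi$ listens to $\Phi$. Define

$$Q_{wv}(x)=\sum_{\Psi,\Phi\in\Sigma}x_\Psi x_\Phi\,e_{wv}(\Psi,\Phi).$$

By Observation 1, $e_{wv}(\Psi,\Psi)=0$. So $Q_{wv}(x)$ is the expected one-step change of $\ell_{wv}(E)$ when the agents' states have proportions $x$.

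**Lemma 2.** *There is a linear form $b_{wv}=b_{vw}$ on $\mathbb R^\Sigma$ such that $Q_{wv}=\ell_{wv}\,b_{wv}$.*

*Proof.* Consider the vectors $x$ with positive coordinates such that $\ell_{wv}(x)=0$ and $\ell_{wz}(x),\ell_{vz}(x)>0$ for all $z\ne w,v$. They form a relatively open cone in the hyperplane $\ell_{wv}=0$. This cone is non-empty. Indeed, take any positive vector, make $\ell_{wv}$ vanish by adding weight to $\{w\}$ or $\{v\}$, and then add a large weight to $\{w,v\}$.

It suffices to show that $Q_{wv}$ vanishes on the probability vectors in this cone. It then vanishes on the hyperplane, and so is divisible by $\ell_{wv}$.

Suppose otherwise. Exchanging $w$ and $v$ if necessary, let $Q_{wv}(x)=-4q<0$. The function $e_{wv}$ is bounded on all pairs of states, because $\mathcal K$ is finite. So there are $t,\eta>0$ such that, whenever the distribution of the agents' states is within total variation distance $3t$ of $x$:

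- the expected one-step change of $\ell_{wv}(E)$ is at most $-3q$;
- $\ell_{wz}(E)\ge\eta n$ and $\ell_{vz}(E)\ge\eta n$ for all $z\ne w,v$.

This holds even if some agents are in states outside $\Sigma$.

Mix $x$ with a state whose belief set is $\{w\}$, to obtain a vector $y$ within distance $t$ of $x$ with $0<\ell_{wv}(y)<qt$. Start $n$ agents with proportions tending to $y$. By the criterion, they reach consensus on $\{w\}$ with probability tending to $1$.

During the first $\lfloor tn\rfloor$ steps at most $tn$ agents change state, so both estimates above remain valid. By Azuma's inequality, $\ell_{wv}(E)\le-qtn$ after these steps with probability tending to $1$. The profile is then $\varepsilon$-robust with merging $\{v\}$, for some $\varepsilon$ independent of $n$. By the Markov property and Definition 4, the agents reach consensus on $\{v\}$ with probability tending to $1$. Since consensus is permanent, this is a contradiction. ∎

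Comparing coefficients in Lemma 2 gives, for $\Psi,\Phi\in\Sigma$,

$$e_{wv}(\Psi,\Phi)+e_{wv}(\Phi,\Psi)=\ell_{wv}(\Psi)b_{wv}(\Phi)+\ell_{wv}(\Phi)b_{wv}(\Psi).\tag{3}$$

Taking $\Phi=\Psi$ shows that

$$\ell_{wv}(\Psi)\ne0\ \text{ implies }\ b_{wv}(\Psi)=0.\tag{4}$$

Fix distinct $w,v,z$. Positive rescaling of the forms $\ell$ does not change the forms $b$. By Lemma 1(iii) we may therefore assume, for this triple, that $\ell_{wv}+\ell_{vz}+\ell_{zw}=0$. Then $Q_{wv}+Q_{vz}+Q_{zw}=0$, that is,

$$\ell_{wv}(b_{wv}-b_{wz})+\ell_{vz}(b_{vz}-b_{wz})=0.$$

By Lemma 1(ii), $\ell_{wv}$ and $\ell_{vz}$ are not proportional. Unique factorization of polynomials gives a constant $a$ such that

$$b_{wv}-b_{wz}=a\,\ell_{vz},\qquad b_{vz}-b_{wz}=a\,\ell_{vw}.\tag{5}$$

We finish in four steps.

*The constant $a$ is not zero.* Take $\Psi,\Phi$ as in (∗), and let $\pi>0$ be the probability mentioned there. By Observation 1, equation (3) reads $\pi\ell_{wv}(\{w\})=\ell_{wv}(\{w\})b_{wv}(\Psi)$. So $b_{wv}(\Psi)=\pi$, while $b_{wz}(\Psi)=0$ by (4). Thus

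$$a\,\ell_{vz}(\{w,v\})=\pi>0.\tag{6}$$

*If $v,z\notin K$, then $\ell_{vz}(K)=0$.* Choose $w\in K$ and a state $\Psi\in\Sigma$ with belief set $K$. By Lemma 1(ii) and (4), $b_{wv}(\Psi)=b_{wz}(\Psi)=0$. Now apply (5).

*If $w\in K$ and $v\notin K$, then $\ell_{wv}(K)=\ell_{wv}(\{w\})$.* It suffices to compare $K$ with $A=K\cup\{z\}$, where $z\notin K\cup\{v\}$. Take $\Phi,\Psi\in\Sigma$ with $[\Phi]=K$ and $[\Psi]=A$. By Observation 1, $\Phi$ keeps its belief set on listening to $\Psi$. On listening to $\Phi$, the state $\Psi$ moves to belief set $K$ with some probability $\pi'$, and otherwise keeps $A$.

Equation (3) for the pair $w,z$ gives $\pi'=b_{wz}(\Psi)$. By (4) and (5), this equals $-a\ell_{vz}(A)$, which is not zero. Equation (3) for the pair $w,v$, together with (4), gives $\pi'(\ell_{wv}(K)-\ell_{wv}(A))=0$. Hence $\ell_{wv}(K)=\ell_{wv}(A)$.

*The forms are differences of supports.* Put $\lambda_{wv}=\ell_{wv}(\{w\})$. Evaluate $\ell_{wv}+\ell_{vz}+\ell_{zw}=0$ at $\{w\}$, $\{w,v\}$ and $\{v\}$. By the two previous steps,

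$$\lambda_{wv}=\lambda_{wz}=\lambda_{vz}=\lambda_{vw}.$$

Therefore $\ell_{wv}(K)=\lambda_{wv}(1_K(w)-1_K(v))$ for every $K$.

Lemma 1(i) now gives $\Delta(E)\subseteq\Delta^{\rm dr}(E)$. Suppose that $v\in\Delta^{\rm dr}(E)\setminus\Delta(E)$, and take $w\in\Delta(E)$. Reinforcement gives $\Delta(E+\{w,v\})=\{w\}$, so $\ell_{wv}(E)>0$. This contradicts the maximality of the support of $v$. Hence $\Delta=\Delta^{\rm dr}$. ∎

### Proof of Theorem 3

By the preceding proof, the operator is $\Delta^{\rm dr}$, and we may take $\ell_{wv}(K)=1_K(w)-1_K(v)$ for all pairs at once.

The two equations in (5) show that $a$ depends only on the set $\{w,v,z\}$. If $u$ is a fourth world, substitute (5) into

$$b_{wv}-b_{wu}=(b_{wv}-b_{wz})+(b_{wz}-b_{wu})$$

and evaluate at a state with belief set $\{v\}$. This shows that $\{w,v,u\}$ and $\{w,v,z\}$ have the same constant. Thus one constant $a$ serves for all triples. By (6) it is the probability in (∗). So $0<a\le1$, the value of $a$ does not change when $\Sigma$ is enlarged, and $a=1$ if the society is deterministic.

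Let $[\Psi]=K\ne W$. By (5), the number $b_{wv}(\Psi)-a(1_K(w)+1_K(v))$ is the same for all pairs $w\ne v$. Choosing $w\in K$ and $v\notin K$, and using (4), shows that it equals $-a$. Hence

$$b_{wv}(\Psi)=a(1_K(w)+1_K(v)-1).\tag{7}$$

Now let $\Psi,\Phi$ be any two states with non-blank belief sets $K,A$, and enlarge $\Sigma$ to contain them. Let $K'$ be the belief set of $\Psi$ after listening to $\Phi$, and let $A'$ be that of $\Phi$ after listening to $\Psi$. Put

$$h(z)=\Pr(z\in K')+\Pr(z\in A')-1_K(z)-1_A(z).$$

The left side of (3) is $h(w)-h(v)$. Substituting (7) on the right shows that $h(z)+a|1_K(z)-1_A(z)|$ does not depend on $z$. So there is a number $c=c(\Psi,\Phi)$ such that

$$h(z)=c-a\,|1_K(z)-1_A(z)|\qquad\text{for all }z\in W.\tag{8}$$

If $K\cap A\neq\emptyset$, then $c=0$, because $h$ vanishes on $K\cap A$ by Observation 1. In a deterministic society, (8) becomes

$$1_{K'}+1_{A'}=2\cdot1_{K\cap A}+c.\tag{9}$$

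**(a)** Let $K=\{w\}$ and $A=\{v\}$. Summing (8) over $W$ gives $kc-2a=\mathbb E|K'|+\mathbb E|A'|-2\ge0$. So $c>0$. For a third world $z$, equation (8) says that $\Pr(z\in K')+\Pr(z\in A')=c$.

**(b)** By relative success, inclusion and vacuity, a listener's new belief set is either included in her old one or disjoint from it. In particular, no agent becomes blank. Start with $\lceil2n/3\rceil$ agents whose belief set is $\{w\}$, and give the others $W\setminus\{w\}$. For a fixed small $\varepsilon$, this profile is $\varepsilon$-robust with merging $\{w\}$. Let $Y$ be the number of agents who rule out $w$.

Suppose first that the society is deterministic, and let $K=\{w\}$ and $A=W\setminus\{w\}$. Since $K'$ is neither empty nor $W$, equation (9) forces $c=1$. So $K'$ and $A'$ partition $W$. Each is included in $K$ or in $A$, and therefore $\{K',A'\}=\{K,A\}$. Thus only these two belief sets ever occur, and $h(w)=0$ for every pair of agents. So $Y$ is a martingale with values in $[0,n]$. It reaches $0$ with probability at most $2/3+o(1)$, contradicting implementation.

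Now allow randomization. If $K\cap A=\emptyset$, choose $u\in K$ and $v\in A$. Neither $K'$ nor $A'$ can contain both $u$ and $v$. Hence $h(u)+h(v)\le0$, and (8) gives $c\le a$.

Put $q=Y/n$. A pair in conflict includes an agent who rules out $w$, so such pairs form a fraction at most $2q-q^2$ of all ordered pairs. Averaging (8) over the pairs gives

$$\mathbb E[\partial Y]\ge aq(1-q)-\tfrac a2(2q-q^2)\ge-q^2/2 .$$

By Observation 1, $Y$ changes with probability at most $2q$, and $|\partial Y|\le1$. Let $y=Y/\sqrt n$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain

$$\mathbb E[\partial e^{-y}]\le e^{-y}(y^2/2+2y)\,n^{-3/2}\le2n^{-3/2}.$$

At consensus on $\{w\}$ we have $e^{-y}=1$. The probability of this consensus within $t$ rounds is therefore at most

$$e^{-\lfloor n/3\rfloor/\sqrt n}+2t/\sqrt n,$$

which tends to $0$ when $t=o(\sqrt n)$.

**(c)** If the speaker is blank, Observation 1 gives $K'=K=K\cap A$. Otherwise (9) applies. If $K\cap A\ne\emptyset$, then $c=0$, and so $K'=K\cap A$. If $K\cap A=\emptyset$, the hypothesis gives a world in $K'\cap A\subseteq K'\cap A'$. Hence $c=2$ and $K'=W$. ∎
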